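# Prescribed second-order subdifferentials and the approximation property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which set-valued maps are second-order subdifferentials of $C^{1,1}$ functions on a separable Banach space. Every such map is generated by a compact convex set of symmetric operators. We prove the converse when the space has the bounded approximation property, or when it or its dual is 2-smooth. For functions with globally Lipschitz derivative on $E\oplus E^*$, where $E$ is separable and reflexive, the converse holds if and only if $E$ has the approximation property. For a suitable subspace $E$ of $\ell_p$, it fails even for functions with locally Lipschitz derivative.

## 1. Introduction

Let $X\neq\{0\}$ be a real separable Banach space and let $D\subset X$ be open. We write $C^{1,1}(D)$ for the real functions on $D$ with locally Lipschitz derivative, and $C^{1,1}_{\rm gl}(X)$ for those whose derivative is Lipschitz on all of $X$. To state optimality conditions for multiobjective problems, Huy, Kien, Lee and Tuyen [12] attach to $f\in C^{1,1}(D)$ and $\hat x\in D$ the second-order subdifferential
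$$\partial^2f(\hat x)(d):=\partial\langle f'(\cdot),d\rangle(\hat x),\qquad d\in X,$$
where $\partial$ is the Clarke subdifferential. Let $\mathcal S(X)$ be the space of bounded symmetric operators $A\colon X\to X^*$, with the topology of pointwise convergence of the forms $\langle Ad,h\rangle$. For a nonempty compact convex set $\mathcal A\subset\mathcal S(X)$, we study the problem
$$(R)\qquad \text{find } f \text{ and } \hat x \text{ such that }\ \partial^2f(\hat x)(d)=\mathcal Ad:=\{Ad\mid A\in\mathcal A\}\ \text{ for all } d\in X.$$
A solution $f$ is said to *realize* $\mathcal A$. Every second-order subdifferential has the form $d\mapsto\mathcal Ad$, so the question is whether it obeys any further restriction.

Generalized Hessians of $C^{1,1}$ functions on $\mathbb R^n$ were introduced by Hiriart-Urruty, Strodiot and Nguyen [11]. In infinite dimensions, Cominetti and Correa [5] studied a version which is a set-valued map. Georgiev and Zlateva [9] and Páles and Zeidan [15] studied versions which are sets of bilinear forms.

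The results closest to $(R)$ concern first derivatives. Borwein, Moors and Wang [4] constructed Lipschitz functions with prescribed Clarke subdifferentials. Bartl and Fabian [1] proved that every nonempty compact convex set of matrices is a Clarke Jacobian; see also [2]. That theorem is finite-dimensional and does not require the mapping to be a gradient.

Related links with Banach space geometry are also known. Kalton, Konyagin and Veselý [13] showed that a quadratic form is a difference of continuous convex functions exactly when its operator is UMD. Godefroy and Kalton [10] showed that the bounded approximation property is equivalent to its Lipschitz analogue. We know of no earlier connection between approximation properties and generalized Hessians.

In this paper we solve $(R)$ for every $\mathcal A$ in a large class of spaces. The class includes all spaces with a basis and all subspaces and quotients of $L_p[0,1]$, $1<p<\infty$. We then show that $(R)$ can be unsolvable even for a line segment. If $E$ is separable and reflexive, one canonical segment in $\mathcal S(E\oplus E^*)$ is realized in $C^{1,1}_{\rm gl}(E\oplus E^*)$ if and only if $E$ has the approximation property. Finally, using a variant of Szankowski's space [16], we obtain a space on which a nontrivial linear functional of the Hessian of every $C^{1,1}$ function is locally Lipschitz. There the segment cannot be realized even locally.

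Two sections follow. Section 2 collects the facts we need about second-order subdifferentials and bilinear forms. Section 3 gives the necessary and the sufficient conditions for the solvability of $(R)$.

## 2. Second-order subdifferentials and bilinear forms

### 2.1. Second-order subdifferentials

A subset of $\mathcal S(X)$ is compact exactly when it is closed and norm bounded, and it is then metrizable. Each element of the projective tensor product $X\hat\otimes_\pi X$ can be written as
$$z=\sum_{i=1}^\infty u_i\otimes v_i,\qquad \sum_i\|u_i\|^2<\infty,\quad \sum_i\|v_i\|^2<\infty. \tag{2.1}$$
The dual of $X\hat\otimes_\pi X$ consists of the bounded bilinear forms $S$, which act by $S[z]:=\sum_iS(u_i,v_i)$. In particular, $A[z]=\sum_i\langle Au_i,v_i\rangle$ for $A\in\mathcal S(X)$. The map $A\mapsto A[z]$ is continuous on bounded sets.

**Definition 2.1.** Let $\Omega\subset X$ be open and convex. We denote by $\mathcal M(\Omega)$ the vector space of differentiable functions $g$ on $\Omega$ such that:

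(i) $g'$ is Lipschitz and has a Gâteaux derivative $g''(x)\in\mathcal S(X)$ at every $x$, and $g''(\cdot)h$ is norm continuous for every $h\in X$;

(ii) for $d,h\in X_0$, the function $\langle g''(\cdot)d,h\rangle$ is Lipschitz and has a Lipschitz derivative.

Here $X_0$ is the linear span of a fixed sequence of unit vectors $b_k$, chosen so that $X_0$ is dense.

We produce such functions by convolution along the $b_k$, a device used in [8]. Let $\varphi$ be the probability density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Let $\xi_k$ be independent with density $\varphi$. The variables $\eta_k:=-\varphi'(\xi_k)/\varphi(\xi_k)$ are centered and have finite moments of all orders. Put
$$Z:=\sum_{k\ge1}2^{-k}\xi_kb_k,\qquad f_s(x):=\mathbb Ef(x+sZ).$$

**Lemma 2.2.** *Let $f'$ be $L$-Lipschitz on the open ball $B(\hat x,\rho)$, and let $0<s<\rho\le\infty$. Then $f_s\in\mathcal M(B(\hat x,\rho-s))$, $\|f_s''\|\le L$ and $\|f_s'-f'\|\le Ls$.*

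*Proof.* We have $\|Z\|\le1$ and $f_s'(x)=\mathbb Ef'(x+sZ)$. So $f_s'$ is $L$-Lipschitz and lies within $Ls$ of $f'$.

Translating $x$ by $tb_k$ amounts to translating the density of $\xi_k$ by $2^kt/s$. Differentiating the densities gives
$$\partial_{b_k}f_s'(x)=2^ks^{-1}\,\mathbb E[\eta_kf'(x+sZ)],\qquad \partial_{b_j}\partial_{b_k}f_s(x)=\mathbb E[\zeta_{jk}f(x+sZ)],$$
where $\zeta_{jk}$ is an integrable variable not depending on $x$. The first expression is Lipschitz in $x$, and the second has a Lipschitz derivative.

Thus $f_s'$ is continuously differentiable along each finite-dimensional subspace of $X_0$. Its derivative on $X_0$ is linear and bounded by $L$, and it is symmetric by Schwarz's theorem. Since $f_s'$ is Lipschitz and $X_0$ is dense, the continuous extension of this derivative satisfies Definition 2.1(i). The two formulas give (ii). ∎

For $f\in C^{1,1}(D)$, let $\mathcal Hf(\hat x)$ be the closed convex hull of all limits of sequences $f''_{s_k}(x_k)$ with $x_k\to\hat x$ and $s_k\to0^+$. This is a nonempty compact convex subset of $\mathcal S(X)$. It plays the role of the generalized Hessians of [9, 11, 15].

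**Proposition 2.3.** *Let $f\in C^{1,1}(D)$ and $\hat x\in D$.*

(i) *$\partial^2f(\hat x)(d)=\mathcal Hf(\hat x)d$ for all $d\in X$.*

(ii) *If $J\in\mathcal S(X)$ is an isomorphism onto $X^*$ and $f$ realizes $[0,1]J$ at $\hat x$, then $\mathcal Hf(\hat x)=[0,1]J$.*

*Proof.* (i) Both sets are convex and weak$^*$ compact. Their support functions at $h\in X$ are
$$a=\limsup_{x\to\hat x,\ t\to0^+}\frac{\langle f'(x+th)-f'(x),d\rangle}{t},\qquad b=\limsup_{x\to\hat x,\ s\to0^+}\langle f_s''(x)h,d\rangle .$$
A difference quotient of $f_s'$ at $x$ is an average of difference quotients of $f'$ at points within $s$ of $x$. Hence $b\le a$. The quotient defining $a$ equals $\lim_{s\to0}\int_0^1\langle f_s''(x+\theta th)h,d\rangle\,d\theta$. Hence $a\le b$.

(ii) Let $A\in\mathcal Hf(\hat x)$. By (i), every nonzero vector is an eigenvector of $J^{-1}A$, so $A$ is a multiple of $J$. By (i) again, the multiples that occur fill $[0,1]J$. ∎

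By a *random sum* we mean $U=\sum_{i=1}^n\alpha_iu_i$, where $u_i\in X$ and the $\alpha_i$ are independent and centered with $\mathbb E\alpha_i^2\le1$. We put $[U]:=(\sum_i\|u_i\|^2)^{1/2}$. The next lemma is useful because $[U]$ can be small while $\|U\|$ is large.

**Lemma 2.4.** *Let $g\in\mathcal M(\Omega)$, $x\in\Omega$ and $z\in X\hat\otimes_\pi X$. Then*
$$\mathbb E\,\big|g''(x+U)[z]-g''(x)[z]\big|\to0\quad\text{as }[U]\to0,$$
*uniformly over all random sums whose partial sums lie in $\Omega-x$.*

*Proof.* Since $g''$ is bounded, we may assume that $z\in X_0\otimes X_0$. Then $w:=g''(\cdot)[z]$ and $w'$ are Lipschitz. If $U_i$ denotes the $i$th partial sum, Taylor's formula gives
$$\Big|w(x+U)-w(x)-\sum_i\alpha_i\langle w'(x+U_{i-1}),u_i\rangle\Big|\le\tfrac12{\rm Lip}(w')\sum_i\alpha_i^2\|u_i\|^2 .$$
The terms of the sum on the left are orthogonal in $L_2$. Therefore
$$\mathbb E|w(x+U)-w(x)|\le{\rm Lip}(w)[U]+\tfrac12{\rm Lip}(w')[U]^2.\qquad∎$$

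### 2.2. Bilinear forms

**Definition 2.5.** An operator $B\in\mathcal S(X)$ is *tame* if there is $\psi\in C^{1,1}_{\rm gl}(X)$ with $\psi(0)=0$ and $\|Bx\|^2\le\psi(x)$ for all $x$.

We call a space *2-smooth* if it has an equivalent norm whose square has a Lipschitz derivative. Equivalently, it has an equivalent norm with modulus of smoothness of power type 2. Subspaces and quotients of $L_p$, $2\le p<\infty$, are 2-smooth; see [6, Chapters IV and V].

**Example 2.6.** A finite-rank $B$ is tame, with $\psi$ a sum of squares of linear functionals. If $X$ or $X^*$ is 2-smooth, with corresponding norm $|\cdot|$, then every $B\in\mathcal S(X)$ is tame. Take for $\psi$ a multiple of $|x|^2$ or of $|Bx|^2$, respectively.

**Lemma 2.7.** *Let $B$ be tame, $\ell\in X^*$ and $0<\delta<1$. There is $g\in C^{1,1}_{\rm gl}(X)$ such that:*

(i) *$g(x)=\frac12\langle Bx,x\rangle$ near $0$;*

(ii) *$|g|\le\delta$, $\|g'\|\le2\delta$, and $g'(x)=0$ whenever $|\ell(x)|\ge\delta$;*

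(iii) *for all $x,h\in X$ there is $\lambda\in[0,1]$ with $\|g'(x+h)-g'(x)-\lambda Bh\|\le\delta\|h\|$.*

*Proof.* Adding $\ell^2$ to $\psi$, we may assume that $\ell^2\le\psi$. Put $q(x):=\langle Bx,x\rangle$ and $\theta:=q^2+\psi^2$, so that $\theta'=4qBx+2\psi\psi'$. Since $\psi\ge0$, we have $\|\psi'\|^2\le2\,{\rm Lip}(\psi')\psi$.

Write ${\rm lip}\,F(y):=\limsup_{x\to y}\|F(x)-F(y)\|/\|x-y\|$. At every point $x$,
$$|q|\le\theta^{1/2},\quad \max\{\|Bx\|,|\ell|\}\le\theta^{1/4},\quad\|\theta'\|\le C\theta^{3/4},\quad{\rm lip}\,\theta'\le C\theta^{1/2}. \tag{2.2}$$
Here and below, $C$ does not depend on the point or on the parameter $\varepsilon\in(0,1)$ introduced next.

Fix a smooth $\kappa\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi(t):=\kappa(\varepsilon\log(t/\delta^4))$ and $\chi(0):=1$. Then $|t\chi'(t)|+|t^2\chi''(t)|\le C\varepsilon$. Define $g:=\frac12\chi(\theta)q$, so that
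$$g'=\chi(\theta)Bx+\tfrac12\chi'(\theta)\,q\,\theta' .$$
Assertion (i) is clear, and (ii) follows from (2.2) for small $\varepsilon$.

For fixed $y$, the value of ${\rm lip}\big(g'-\chi(\theta(y))B\big)$ at $y$ is at most
$$2|\chi'(\theta)|\,\|\theta'\|\,\|By\|+\tfrac12|\chi''(\theta)|\,|q|\,\|\theta'\|^2+\tfrac12|\chi'(\theta)|\,|q|\,{\rm lip}\,\theta'\le C\varepsilon .$$
Hence the curve
$$t\mapsto g'(x+th)-\Big(\int_0^t\chi(\theta(x+\tau h))\,d\tau\Big)Bh$$
has pointwise Lipschitz constant at most $C\varepsilon\|h\|$ everywhere. It is therefore $C\varepsilon\|h\|$-Lipschitz. For small $\varepsilon$ this gives (iii), and (iii) shows that $g'$ is Lipschitz. ∎

**Definition 2.8.** The tensor (2.1) is *null* if $\sum_ix^*(u_i)y^*(v_i)=0$ for all $x^*,y^*\in X^*$.

The use of a square-zero matrix in the next proof goes back to Grothendieck's work on the approximation problem; compare [14, Section 1.e].

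**Lemma 2.9.** *Let the tensor (2.1) be null and let $\delta,\varepsilon>0$. There are $n$ and a real $n\times n$ matrix $\omega$ of spectral norm at most $1$ such that*
$$\Big\|z-\delta\sum_{i,j\le n}\omega_{ij}\,u_i\otimes v_j\Big\|_\pi<\varepsilon .$$

*Proof.* As $n$ and $\omega$ vary, the tensors $\delta\sum\omega_{ij}u_i\otimes v_j$ form a convex set $K$ containing $0$. If $z\notin\overline K$, there is a bounded bilinear form $S$ with $S[z]>\sup_KS\ge0$.

The matrix $M=(S(u_i,v_j))_{i,j}$ is a Hilbert–Schmidt operator on $\ell_2$. Its upper left corners have trace norms at most $S[z]/\delta$. Thus $M$ is of trace class, and ${\rm tr}\,M=S[z]>0$.

On the other hand, $z$ is null, so
$$(M^2)_{ik}=\sum_jS(u_i,v_j)\,S(u_j,v_k)=0 .$$
Hence $M$ has zero diagonal in an orthonormal basis adapted to $\ker M\oplus(\ker M)^\perp$. This gives ${\rm tr}\,M=0$, a contradiction. ∎

A Banach space has the *approximation property* (AP) if its identity can be approximated by finite-rank operators uniformly on compact sets. It has the *bounded approximation property* (BAP) if these operators can be taken uniformly bounded. We use the following classical facts.

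**Lemma 2.10** (see [14, Theorems 1.e.4, 1.e.7, 1.e.15] and [3, Chapter 5]). *Let $E$ be a Banach space.*

(i) *$E$ has the AP if and only if $\sum_ix_i^*(x_i)=0$ whenever $\sum_i\|x_i^*\|\|x_i\|<\infty$ and $\sum_ix_i^*(x)x_i=0$ for all $x\in E$.*

(ii) *If $E$ is separable and reflexive and has the AP, then $E$ and $E^*$ have the BAP.*

(iii) *If $E$ is reflexive, $K\subset E$ is nonempty and bounded, and $\varepsilon>0$, then some open half-space meets $K$ in a nonempty set of diameter less than $\varepsilon$.*

## 3. Realization conditions

For a reflexive space $E$, the formula
$$\langle J_E(x,x^*),(y,y^*)\rangle:=x^*(y)+y^*(x)$$
defines a symmetric isomorphism $J_E$ of $E\oplus E^*$ onto its dual. Our main result is the following.

**Theorem 3.1.** *Let $J\in\mathcal S(X)$ be an isomorphism onto $X^*$. The following are equivalent:*

(i) *$X$ has the approximation property;*

(ii) *every nonempty compact convex subset of $\mathcal S(X)$ is realized by a function in $C^{1,1}_{\rm gl}(X)$;*

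(iii) *the segment $[0,1]J$ is realized by a function in $C^{1,1}_{\rm gl}(X)$.*

*In particular, a separable reflexive space $E\ne\{0\}$ has the approximation property if and only if $[0,1]J_E$ is realized by a function in $C^{1,1}_{\rm gl}(E\oplus E^*)$.*

We deduce this from a sufficient condition and a necessary condition. Neither of them requires $X$ to be isomorphic to its dual.

**Theorem 3.2.** *Suppose that $X$ has the BAP, or that $X$ or $X^*$ is 2-smooth. Then every nonempty compact convex set $\mathcal A\subset\mathcal S(X)$ is realized by a function in $C^{1,1}_{\rm gl}(X)$.*

*Proof.* Adding a quadratic form to $f$ translates $\mathcal A$, so we may assume that $0\in\mathcal A$. Choose a sequence $(A_k)$ in $\mathcal A$ all of whose tails are dense in $\mathcal A$.

If $X$ has the BAP, take uniformly bounded finite-rank operators $P_k$ converging pointwise to the identity, and put $B_k:=P_k^*A_kP_k$. Otherwise put $B_k:=A_k$. In both cases the $B_k$ are tame and uniformly bounded, and $B_k-A_k\to0$ in $\mathcal S(X)$. Hence
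$$\limsup_{k\to\infty}\langle B_kd,h\rangle=\max_{A\in\mathcal A}\langle Ad,h\rangle\ge0\qquad(d,h\in X). \tag{3.1}$$

Pick $e\in X$ and $\ell\in X^*$ with $\ell(e)=1$. Let $g_k$ be given by Lemma 2.7 for $B_k$, $\ell$ and $\delta_k:=2^{-k-2}$. Put
$$f(x):=\sum_{k\ge1}g_k(x-2^{-k}e).$$
This series and the series of derivatives converge uniformly. The derivative of the $k$th term vanishes off the interior of the slab $\{|\ell-2^{-k}|\le\delta_k\}$, and these slabs are pairwise disjoint.

Given $x$ and $h$, let $t_k$ be the length of the interval of those $t\in[0,1]$ for which $x+th$ lies in the $k$th slab. Then $\sum_kt_k\le1$. Applying Lemma 2.7(iii) on each such interval gives $\lambda_k\in[0,1]$ with
$$\Big\|f'(x+h)-f'(x)-\sum_kt_k\lambda_kB_kh\Big\|\le\sum_kt_k\delta_k\|h\|. \tag{3.2}$$
In particular, $f'$ is Lipschitz.

A segment close to $0$ meets only slabs with large index. By (3.1) and (3.2),
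$$\limsup_{x\to0,\ t\to0^+}\frac{\langle f'(x+th)-f'(x),d\rangle}{t}\le\max_{A\in\mathcal A}\langle Ad,h\rangle .$$
Near $2^{-k}e$, the map $f'$ is affine with linear part $B_k$. So (3.1) gives the opposite inequality as well. The weak$^*$ compact convex sets $\partial^2f(0)(d)$ and $\mathcal Ad$ thus have the same support function, and they coincide. ∎

**Theorem 3.3.** *Let $X$ be reflexive, $f\in C^{1,1}_{\rm gl}(X)$ and $A\in\mathcal Hf(\hat x)-\mathcal Hf(\hat x)$. Then, for every bounded linear operator $R\colon X^*\to X$ and every null tensor (2.1),*
$$\sum_i\langle Av_i,RAu_i\rangle=0 .$$

*Proof.* After rescaling, we may assume that
$${\rm Lip}(f')\le\tfrac12,\qquad\|R\|\le1,\qquad\sum_i\|u_i\|^2\le1,\qquad\sum_i\|v_i\|^2\le1.$$
Then $\|A\|\le1$. Suppose that the sum in the statement equals $c\neq0$. Changing the sign of $R$ if necessary, we assume that $c>0$. Put $\varepsilon:=c/10$, and choose $m$ with $\sum_{i>m}\|u_i\|\|v_i\|<\varepsilon$.

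**Step 1. Functions with bounded derivative.** Let $\mathcal G$ be the convex set of all $g\in\mathcal M(X)$ such that $g'$ is bounded and $\|g''\|\le1$. By Lemma 2.2, $\mathcal G$ contains every function $f_s(x+\cdot)-f_t(y+\cdot)$. Indeed, the derivative of this function is bounded by $\frac12(\|x-y\|+s+t)$. Consequently,
$$A\in\overline{\{g''(0)\mid g\in\mathcal G\}}. \tag{3.3}$$

**Step 2. Choice of two functions.** Give $(X^*)^m$ the sum norm. By reflexivity, its continuous linear functionals have the form $(a_i)\mapsto\sum_i\langle a_i,y_i\rangle$ with $y_i\in X$. The open half-space
$$W:=\Big\{(a_i)\in(X^*)^m\ \Big|\ \sum_{i\le m}\langle Av_i,Ra_i\rangle>c-\varepsilon\Big\}$$
contains $(Au_i)_{i\le m}$. By (3.3), there is $g\in\mathcal G$ such that the bounded map $\Gamma(x):=(g''(x)u_i)_{i\le m}$ satisfies $\Gamma(0)\in W$.

Lemma 2.10(iii) gives an open half-space $W'$ such that $\Gamma(X)\cap W\cap W'$ is nonempty and has diameter less than $\varepsilon$. Fix a point $\Gamma(x_0)=(a_i)_{i\le m}$ of this set. Apply Lemma 2.4 and Markov's inequality to the two functionals defining $W$ and $W'$. We find that the probability of the event $\Gamma(x_0+U)\in W\cap W'$ tends to $1$ as $[U]\to0$. Hence there is $r>0$ such that
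$$\mathbb E\sum_{i\le m}\|g''(x_0+U)u_i-a_i\|<2\varepsilon\qquad\text{whenever }[U]\le r. \tag{3.4}$$

Since $(a_i)\in W$, (3.3) also gives $\tilde g\in\mathcal G$ with $\sum_{i\le m}\langle\tilde g''(0)v_i,Ra_i\rangle>c-\varepsilon$. By Lemma 2.4, after decreasing $r$,
$$\mathbb E\sum_{i\le m}\langle\tilde g''(V)v_i,Ra_i\rangle>c-\varepsilon\qquad\text{whenever }[V]\le r. \tag{3.5}$$

Now let $U,V$ be random sums with $[U],[V]\le r$ and with an arbitrary joint distribution. The bilinear form
$$S(u,v):=\mathbb E\,\langle\tilde g''(V)v,\ Rg''(x_0+U)u\rangle \tag{3.6}$$
has norm at most $1$. By (3.4), (3.5) and the choice of $m$,
$$S[z]>c-4\varepsilon. \tag{3.7}$$

**Step 3. Gaussian interpolation.** The objects $g,\tilde g,x_0,r$ are now fixed. Let $\delta>0$, and take $n$ and $\omega$ from Lemma 2.9.

For $0\le t<1$, let $p_t$ be the density of the centered Gaussian vector $(\alpha,\beta)\in\mathbb R^n\times\mathbb R^n$ in which $\alpha$ and $\beta$ are standard and $\mathbb E\alpha_i\beta_j=t\omega_{ij}$. Taking Fourier transforms gives the classical identity
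$$\partial_tp_t=\sum_{i,j}\omega_{ij}\,\partial_{\alpha_i}\partial_{\beta_j}p_t .$$
Put $U:=r\sum_{i\le n}\alpha_iu_i$ and $V:=r\sum_{j\le n}\beta_jv_j$. Let $S_t$ be the form (3.6) computed with the density $p_t$, and define
$$F(t):=\int\langle\tilde g'(V),Rg'(x_0+U)\rangle\,p_t\,d\alpha\,d\beta .$$
The factor multiplying $p_t$ is bounded. Its derivatives $\partial_{\alpha_i}$ and $\partial_{\beta_j}\partial_{\alpha_i}$ are bounded and continuous. Integrating by parts twice, and then using Lemma 2.9 and (3.7), we get
$$F'(t)=r^2\sum_{i,j}\omega_{ij}S_t(u_i,v_j)\ge\frac{r^2}{\delta}\big(S_t[z]-\varepsilon\big)>\frac{r^2c}{2\delta}\qquad(0\le t<1).$$
But $|F|\le\sup\|g'\|\cdot\sup\|\tilde g'\|$, and this bound does not depend on $\delta$. For small $\delta$ we have a contradiction. ∎

*Proof of Theorem 3.1.* Let $\iota\colon X\to X^{**}$ be the canonical embedding. Symmetry means that $J^*\iota=J$, so $\iota$ is onto and $X$ is reflexive. Thus (i) implies (ii) by Lemma 2.10(ii) and Theorem 3.2. Clearly (ii) implies (iii).

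Assume (iii). By Proposition 2.3(ii), Theorem 3.3 applies with $A=J$ and $R=J^{-1}$. It shows that $J[z]=0$ for every null tensor $z$.

Let $x_i$ and $x_i^*$ be as in Lemma 2.10(i), and put $z:=\sum_ix_i\otimes J^{-1}x_i^*$. For $x^*\in X^*$ and $y^*=Jy$, symmetry gives
$$\sum_ix^*(x_i)\,y^*(J^{-1}x_i^*)=x^*\Big(\sum_ix_i^*(y)x_i\Big)=0 .$$
So $z$ is null, and $\sum_ix_i^*(x_i)=J[z]=0$. This proves (i).

Finally, the AP passes to complemented subspaces and to finite direct sums. By Lemma 2.10(ii), $E\oplus E^*$ therefore has the AP exactly when $E$ has it. ∎

The Gaussian sums above need not stay near $\hat x$, so that proof does not cover locally Lipschitz derivatives. For these we use an explicit space.

**Theorem 3.4.** *Let $1<p<2$. There are a Banach space $E$, isomorphic to a subspace of $\ell_p$, and a tensor $z\in X\hat\otimes_\pi X$, where $X=E\oplus E^*$, with the following properties:*

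(i) *$J_E[z]=1$, and $P[z]=0$ for every positive semidefinite $P\in\mathcal S(X)$;*

(ii) *for every open $D\subset X$ and every $f\in C^{1,1}(D)$, there is a locally Lipschitz function $\Lambda f$ on $D$ such that $A[z]=\Lambda f(x)$ for all $x\in D$ and all $A\in\mathcal Hf(x)$.*

*In particular, no $f\in C^{1,1}(D)$ realizes $[0,1]J_E$ at any point.*

*Proof.* Steps 1 and 2 are Szankowski's construction [16], with partitions chosen so that their sizes are easy to count. Let $p'>2$ be the exponent conjugate to $p$. Constants $C$ depend only on $p$.

**Step 1. The space.** To a binary word $w=w_1\dots w_k$ of length $|w|=k\ge2$ assign the *colour*
$$4k+2w_{k-1}+w_k\pmod 8.$$
The colour encodes exactly the parity of $k$ and the last two digits. Put two words in the same *block* if they have the same length, the same colour $c$, and the same digits at all positions congruent to $c$ modulo $8$. A block of words of length $k$ has between $2^{7k/8-3}$ and $2^{7k/8+1}$ elements. Hence there are at most $2^{k/8+3}$ such blocks.

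Let $Y$ be the $\ell_p$-sum of the spaces $\ell_2(\Delta)$ over all blocks $\Delta$, with unit vectors $e_w$. Being an $\ell_p$-sum of Euclidean spaces, $Y$ is isomorphic to $\ell_p$ [14, Section 2.b]. Let $E\subset Y$ be the closed span of the vectors
$$x_\sigma:=e_{\sigma0}-e_{\sigma1}+e_{\sigma00}+e_{\sigma01}+e_{\sigma10}+e_{\sigma11},\qquad|\sigma|\ge2 .$$
Write $e_w^*$ for the coordinate functionals restricted to $E$. Then
$$x_\sigma^*:=\tfrac12(e^*_{\sigma0}-e^*_{\sigma1})=\tfrac14\sum_{a,b\in\{0,1\}}e^*_{\sigma ab}, \tag{3.8}$$
because both expressions equal $1$ at $x_\sigma$ and vanish at every other $x_{\sigma'}$.

**Step 2. The tensor.** Regard $E$ and $E^*$ as subspaces of $X$, and put
$$z_n:=2^{-n}\sum_{|\sigma|=n}x_\sigma\otimes x_\sigma^*.$$
Use the first expression in (3.8) for $z_{n+1}$ and the second for $z_n$. This gives
$$z_{n+1}-z_n=2^{-n-2}\sum_{a,b}\sum_{|\sigma|=n}y_{\sigma ab}\otimes e^*_{\sigma ab},\qquad y_{\sigma ab}:=(-1)^bx_{\sigma a}-x_\sigma .$$

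Fix $a$ and $b$. The coefficient of $e_{\sigma ab}$ in $y_{\sigma ab}$ is zero. So $y_{\sigma ab}=\sum_\tau\gamma_\tau e_{\sigma\tau}$, where $\tau\ne ab$ runs over words of length $1$, $2$ or $3$. The numbers $\gamma_\tau$ do not depend on $\sigma$, and $\sum_\tau|\gamma_\tau|\le12$.

Let $c$ be the common colour of the words $\sigma ab$, and let $I$ be the set of positions $i\le n-1$ with $i\equiv c\pmod 8$. Divide the words of length $n$ into classes of words that agree outside $I$. Each class $K$ has $N=2^{|I|}\ge2^{n/8-2}$ elements.

The words $\sigma ab$, $\sigma\in K$, lie in distinct blocks. For fixed $\tau\neq ab$ as above, the words $\sigma\tau$, $\sigma\in K$, have a common colour different from $c$, so they lie in a single block. Therefore, for all signs $\epsilon_\sigma$,
$$\Big\|\sum_{\sigma\in K}\epsilon_\sigma y_{\sigma ab}\Big\|\le12N^{1/2},\qquad\Big\|\sum_{\sigma\in K}\epsilon_\sigma e^*_{\sigma ab}\Big\|\le N^{1/p'} .$$
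Averaging the tensor product of these two vectors over all signs gives $\sum_{\sigma\in K}y_{\sigma ab}\otimes e^*_{\sigma ab}$. Summing over the $2^n/N$ classes and over $a,b$, we obtain
$$\|z_{n+1}-z_n\|_\pi\le12\,\big(2^{n/8-2}\big)^{1/p'-1/2}.$$
This bound is summable, so $z_n$ converges to a tensor $z$. Since $J_E[z_n]=1$ for all $n$, we have $J_E[z]=1$.

**Step 3. Random vectors.** Put $\lambda_n:=2^{7n/16+n/(8p)}$ and $\mu_n:=2^{7n/16+n/(8p')}$, so that $\lambda_n\mu_n=2^n$. For $|\sigma|=n$, let $u_\sigma:=x_\sigma/\lambda_n$ and $v_\sigma:=x_\sigma^*/\mu_n$. Then $z_n=\sum_{|\sigma|=n} u_\sigma\otimes v_\sigma$.

Take independent copies $(\xi_\sigma,\eta_\sigma)$ of the pair $(\xi_1,\eta_1)$ from Section 2.1, and put
$$U_n:=\sum_{|\sigma|=n}\xi_\sigma u_\sigma,\qquad V_n:=\sum_{|\sigma|=n}\eta_\sigma v_\sigma .$$
We claim that
$$[U_n]^2\le36\cdot2^{n(1-2/p)/8}\to0,\qquad\|U_n\|\le C,\qquad\mathbb E\|V_n\|^{p'}\le C, \tag{3.9}$$
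and that the second bound also holds for all partial sums of $U_n$.

The first bound follows from $\|x_\sigma\|\le6$. For the second, the $x_\sigma$ with $|\sigma|=n$ are disjointly supported on words of lengths $n+1$ and $n+2$, with entries $\pm1$. By the block counts in Step 1, any vector supported on those words with entries in $[-1,1]$ has norm at most $C\lambda_n$. For the third, the first expression in (3.8) and Jensen's inequality give
$$\mathbb E\|V_n\|^{p'}\le\mu_n^{-p'}\sum_\Delta|\Delta|^{p'/2}\,\mathbb E|\eta_1|^{p'}\le C,$$
where $\Delta$ runs over the blocks of words of length $n+1$.

If $P$ is positive semidefinite, the Cauchy–Schwarz inequality and (3.9) yield
$$|P[z_n]|^2\le\sum_\sigma\langle Pu_\sigma,u_\sigma\rangle\sum_\sigma\langle Pv_\sigma,v_\sigma\rangle\le\|P\|\,[U_n]^2\,\frac{\mathbb E\langle PV_n,V_n\rangle}{\mathbb E\eta_1^2}\to0 .$$
This completes the proof of (i).

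**Step 4. Proof of (ii).** Let $f'$ be $L$-Lipschitz on $B(\hat x,3\rho)\subset D$. Choose $r>0$ such that all partial sums of all the $rU_n$ have norm at most $\rho$. Let $x\in B(\hat x,\rho)$ and $0<s<\rho$. Integration by parts in each $\xi_\sigma$ gives
$$\mathbb E\langle f_s'(x+rU_n),V_n\rangle=r\,\mathbb E\,f_s''(x+rU_n)[z_n].$$
We have $z_n\to z$ and $[U_n]\to0$. By Lemma 2.4,
$$f_s''(x)[z]=\frac1r\lim_{n\to\infty}\mathbb E\langle f_s'(x+rU_n),V_n\rangle .$$
The right side involves only first derivatives. Hence, by Lemma 2.2 and (3.9),
$$\big|f_s''(x)[z]-f_t''(y)[z]\big|\le\frac{CL}{r}\big(\|x-y\|+s+t\big)$$
for $x,y\in B(\hat x,\rho)$ and $0<s,t<\rho$.

So $f_s''(\cdot)[z]$ converges uniformly on this ball, as $s\to0^+$, to a Lipschitz function $\Lambda f$. Assertion (ii) now follows from the definition of $\mathcal Hf(x)$.

If $f$ realized $[0,1]J_E$ at $x$, then $\mathcal Hf(x)$ would contain both $0$ and $J_E$ by Proposition 2.3(ii). This contradicts (i) and (ii). ∎

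**Remark 3.5.** In Theorem 3.4 the space $E^*$ is 2-smooth. By Theorem 3.2, problem $(R)$ is always solvable on $E$ and always solvable on $E^*$, although it is not always solvable on their direct sum. We do not know whether Theorem 3.1 remains true with $C^{1,1}(D)$ in place of $C^{1,1}_{\rm gl}(X)$.

In the main optimality theorem of [12], the second-order subdifferential of an objective enters only through the function
$$\Phi_{f,\hat x}(d):=\sup_{L\in\partial^2f(\hat x)(d)}\langle L,d\rangle .$$
Our last result shows that the obstruction is already visible in this function.

**Corollary 3.6.**

(i) *Under the assumptions of Theorem 3.2, the functions $\Phi_{f,\hat x}$ are exactly the suprema of nonempty bounded families of continuous quadratic forms.*

(ii) *On the space $X$ of Theorem 3.4, there are no $f\in C^{1,1}(D)$ and $\hat x\in D$ such that $\Phi_{f,\hat x}(d)=\max\{0,\langle J_Ed,d\rangle\}$ for all $d$.*

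*Proof.* For (i), use Proposition 2.3(i) in one direction. In the other, apply Theorem 3.2 to the closed convex hull of the family.

For (ii), suppose that such $f$ and $\hat x$ exist, and let $A\in\mathcal Hf(\hat x)$. The cone
$$\big\{\big(-\langle Ad,d\rangle,\ \langle(J_E-A)d,d\rangle\big)\ \big|\ d\in X\big\}\subset\mathbb R^2$$
misses the open negative quadrant. It is convex by Dines's theorem [7] that the joint range of two real quadratic forms is convex, applied on two-dimensional subspaces. Separation gives $t\in[0,1]$ such that $tJ_E-A$ is positive semidefinite.

By Theorem 3.4, $t=A[z]=\Lambda f(\hat x)$, so $t$ does not depend on $A$. Taking the supremum over $A$, we get
$$\max\{0,\langle J_Ed,d\rangle\}\le t\,\langle J_Ed,d\rangle\qquad(d\in X).$$
The form $\langle J_Ed,d\rangle$ takes both signs. This forces both $t=0$ and $t=1$, a contradiction. ∎
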